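# Solving the MAXCUT Semidefinite Program at the Cost of Õ(ε^{-1/2}) Sparse Cholesky Factorizations and Õ(n) Rank-One Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer, Monteiro and Zhang showed that, for semidefinite programs (SDPs) with a fixed primal diagonal, a gradient can be computed within the time and storage of a sparse Cholesky factorization. We give a deterministic first-order method of this kind whose iteration count depends only polylogarithmically on the dimensions. For the MAXCUT SDP of order $n$ with any symmetric cost matrix, it reduces the duality gap to $\epsilon$ times the range of the objective in $\tilde O(\epsilon^{-1/2})$ iterations. The best earlier dimension-free bound known to us is $\tilde O(\epsilon^{-1})$. Up to logarithmic factors, each iteration costs one sparse factorization, the whole run needs $n$ further rank-one updates, and the storage is that of the Cholesky factor. With arbitrary additional linear constraints, $\tilde O(1/\eta)$ iterations either satisfy every normalized constraint to within $\eta$ or prove infeasibility. Given a bound $R$ on the $\ell_1$ distance from a feasible starting point to a dual solution, they optimize to within $\eta R$. In particular, for nonnegative weights, the MAXCUT relaxation with all triangle inequalities is solved to relative error $\epsilon$ in $\tilde O(n^3/\epsilon)$ operations. All bounds are for exact real arithmetic.

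**Keywords:** semidefinite program, MAXCUT, sparse Cholesky factorization, first-order method, iteration complexity.

**AMS subject classification:** 90C06, 90C22, 90C27, 90C60.

## 1 Introduction

The subject of this paper is the number of sparse Cholesky factorizations needed to solve a large semidefinite program whose primal diagonal is fixed. The class includes the MAXCUT relaxation of Goemans and Williamson [12], its strengthenings by cutting planes, vector coloring, and positive semidefinite matrix completion. In these problems the dual slack often has a sparse Cholesky factor $L$, while the Newton system of an interior-point method is dense.

Burer, Monteiro and Zhang [5] exploited this difference. They rewrote the dual as a smooth problem over an orthant and showed that its gradient can be computed in $O(n\,\mathrm{nz}(L))$ operations and $O(\mathrm{nz}(L))$ space, apart from reading the constraints. The resulting log-barrier method solved large instances [6], but no bound on the number of gradients came with it. Related sparse computations were developed by Andersen, Dahl and Vandenberghe [2] and used in a first-order centering method by Jiang and Vandenberghe [16].

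Known bounds for the MAXCUT SDP are of two kinds. Interior-point methods take $\tilde O(\sqrt n)$ dense Newton steps [14]. The recent barrier of Song and Zhang [23] does not lower this count, because there are $n$ dual variables. Cutting-plane methods take $\tilde O(n^3)$ operations in addition to $\tilde O(n)$ oracle calls [18], and very small treewidth allows nearly linear time [13].

First-order methods with exact matrix computations converge at the rate $1/k$. This line starts with smoothing and mirror-prox [20, 21], and dimension-free versions are due to Zhao [26] and to Jambulapati and Tian [15]; see also [7]. Faster rates are known under regularity assumptions on the solution [24]. Randomized methods avoid factorizations but depend more strongly on $\epsilon$ [3]. For example, Lee and Padmanabhan [17] need $\tilde O(\mathrm{nz}(C)/\epsilon^{3.5})$ operations.

We obtain the rate $1/k^2$ for the MAXCUT SDP, up to logarithmic factors and with no regularity assumption. The iterations are supplemented by $\tilde O(n)$ rank-one updates, whose total cost is within a polylogarithmic factor of the bound in [5] for one gradient. On a graph with $O(n)$ unit edges, a constant additive error then takes $\tilde O(\sqrt n)$ iterations. This is the iteration count of an interior-point method, reached without a Newton system.

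The result follows from a $1/k$ bound for all linear problems with fixed diagonal, in which the constant is an $\ell_1$ distance to a dual solution. That bound also controls the largest constraint violation in $\tilde O(1/\eta)$ iterations. The standard bound for mirror-prox over $\{X\succeq0:\mathrm{tr}\,X=n\}$ is $\tilde O(n/\eta)$.

Several ingredients come from earlier work:

- smoothing by the trace of a high power [21], and the use of the Golden–Thompson inequality [3];
- extrapolated primal-dual steps [8] measured in local norms [1, 15];
- raising the weight of a congested coordinate, as in width reduction for flows [9];
- paying for the largest iterate by extra regularization, as in online learning [25];
- restarting under an error bound [22].

The new ingredients are a matrix barrier with one weight per row, whose weights can be raised at any time, and an averaging rule that pays for raising them.

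Section 2 describes the problem class and states the results. Section 3 introduces the barrier. Section 4 presents the algorithm and proves its convergence. Section 5 counts operations in the sparse and dense cases, and Section 6 contains final remarks.

### 1.1 Preliminary notation

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, $A\bullet B=\mathrm{tr}(A^TB)$, $e$ for the vector of ones, and $e_i$ for a coordinate vector. For a vector $w$ we put $W=\mathrm{Diag}(w)$, and similarly $Z=\mathrm{Diag}(z)$. For $A\in\mathcal S^n$, let $\rho(A)$ be the vector of absolute row sums and $|A|_1=e^T\rho(A)$. By diagonal dominance,
$$-\mathrm{Diag}(\rho(A))\preceq A\preceq \mathrm{Diag}(\rho(A)).\tag{1}$$

A flop is an arithmetic operation, comparison, square root or exponential on real numbers. The symbol $\tilde O$ hides fixed powers of $\log(n+m+2)$ and $\log(2/\epsilon)$, where $m$ is the number of additional constraints.

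## 2 The Problem Class and Main Results

Given $C,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\Re^m$, we consider
$$(P)\qquad \max\{C\bullet X:\ X_{ii}=1\ \ (i\le n),\ \ A_k\bullet X\le b_k\ \ (k\le m),\ \ X\succeq0\},$$
$$(D)\qquad \min\Big\{e^Tz+b^Ty:\ Z+\sum_k y_kA_k-C\succeq0,\ \ y\ge0\Big\}.$$
An equation counts as two inequalities, and any positive diagonal can be scaled to $e$. Thus $(P)$ covers the linear class of [5, Example 2.1].

We normalize the constraints so that $|A_k|_1=1$. We may then assume $|b_k|\le1$, since otherwise the constraint is redundant or impossible. Let $\nu^*$ be the optimal value of $(D)$. It equals that of $(P)$ because $(D)$ is strictly feasible.

Fix an elimination order. Let $\mathcal F$ be the pattern of the symbolic Cholesky factor $L$ of the union of the patterns of $I,C,A_1,\dots,A_m$. If column $j$ of $\mathcal F$ has $n_j$ positions, put
$$\mathrm{nz}(L)=\sum_j n_j,\qquad \chi=\sum_j n_j^2\le n\,\mathrm{nz}(L).$$
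One factorization costs $O(\chi)$ flops. Let $\mathrm{nz}(A)$ be the total number of nonzeros in the $A_k$. A primal matrix is returned *on $\mathcal F$*, meaning that only its entries in $\mathcal F$ are computed. These determine the objective and all linear constraints.

**Theorem 2.1** *Let $m=0$, let $C\in\mathcal S^n$ be arbitrary, and let $\nu_*$ be the minimum of $C\bullet X$ over the feasible set of $(P)$. For $\epsilon\in(0,1]$, a deterministic algorithm computes a feasible $z$ for $(D)$ and, on $\mathcal F$, a feasible $X$ for $(P)$ with*
$$e^Tz-C\bullet X\le\epsilon\,(\nu^*-\nu_*).$$
*It uses $\tilde O(\chi\,\epsilon^{-1/2}+n\,\mathrm{nz}(L))$ flops and $\tilde O(\mathrm{nz}(L))$ space.*

If $C\succeq0$, as for MAXCUT with nonnegative weights, then $\nu_*\ge0$ and the gap is at most $\epsilon\nu^*$.

**Theorem 2.2** *Suppose that $(D)$ has an optimal solution $(z^*,y^*)$, with slack matrix $S^*$. Suppose that we are given $z^0$ with $S_0\equiv\mathrm{Diag}(z^0)-C\succeq0$ and a positive number $R\ge\|z^*-z^0\|_1+\|y^*\|_1$. For $\eta\in(0,1/2]$, a deterministic algorithm computes a feasible $(z,y)$ for $(D)$ and, on $\mathcal F$, a matrix $X\succeq0$ such that*

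*(a) $e^Tz+b^Ty\le\nu^*+\eta R$;*

*(b) $|X_{ii}-1|\le\eta$ for all $i$, and $A_k\bullet X\le b_k+\eta$ for all $k$;*

*(c) $S^*\bullet X\le\eta R$ and $e^Tz^0-S_0\bullet X\ge\nu^*-\eta R$.*

*It uses $\tilde O((\chi+\mathrm{nz}(A))/\eta+n\,\mathrm{nz}(L))$ flops and $\tilde O(\mathrm{nz}(L)+\mathrm{nz}(A))$ space.*

The quantity $e^Tz^0-S_0\bullet X$ equals $C\bullet X$ when $X$ has unit diagonal. For feasibility problems no assumption on $(D)$ is needed.

**Theorem 2.3** *Let $C=0$ and $\eta\in(0,1/2]$. Within the bounds of Theorem 2.2, a deterministic algorithm returns either a matrix $X\succeq0$ on $\mathcal F$ satisfying (b), or a feasible point of $(D)$ with $e^Tz+b^Ty<0$, which proves that $(P)$ is infeasible.*

**Example 2.4** *Completion and Coloring*

A prescribed entry $X_{ij}=c$ is a pair of normalized inequalities. A vector $q$-coloring asks for $X_{ij}\le-1/(q-1)$ on every edge of a graph. In both problems, Theorem 2.3 meets every constraint to within $\eta$, or proves infeasibility, in $\tilde O(\chi/\eta+n\,\mathrm{nz}(L))$ flops.

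**Example 2.5** *MAXCUT with Triangle Inequalities*

Let $4C$ be the Laplacian of a graph with nonnegative weights of total $\sigma>0$. Impose the $4\binom n3$ inequalities $-\frac13(\pm X_{ij}\pm X_{jk}\pm X_{ik})\le\frac13$ with an even number of minus signs inside the parentheses. Theorem 2.2 gives *exactly feasible* primal and dual points with gap at most $\epsilon\nu^*$ in $\tilde O(n^3/\epsilon)$ flops. This is nearly linear in the number of constraints.

To see this, take $z^0_i=2C_{ii}$. Then $S_0\succeq0$, $|S_0|_1=e^Tz^0=\sigma$ and $\sigma/2\le\nu^*\le\sigma$. The matrix $I$ is strictly feasible, so a dual solution exists. It has $z^*\ge0$ and $e^Tz^*+\frac13\|y^*\|_1=\nu^*$, so $R=4\sigma$ is valid.

Take $\eta=\epsilon/24$, and scale the rows and columns of $X$ to obtain $\hat X$ with unit diagonal. No entry moves by more than $\eta$. Hence $A_k\bullet\hat X\le\frac13+2\eta$ and $C\bullet\hat X\ge\nu^*-5\eta\sigma$. The matrix $(1-6\eta)\hat X+6\eta I$ is therefore feasible, with value at least $(1-16\eta)\nu^*$. The dual value is at most $(1+8\eta)\nu^*$.

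## 3 A Barrier with Adjustable Weights

### 3.1 The main ideas

Our method accumulates $T$ dual slack matrices in a sum $\Sigma$ and keeps $\Sigma+2W\succ0$. After division by $T$, feasibility is restored by a diagonal shift that costs $2e^Tw/T$. Three ideas make this effective.

1. *Each row has its own weight.* Rows whose dual variables move far get large weights and the others do not. This produces an $\ell_1$ distance in the bound.

2. *Large diagonal entries of the gradient are removed one at a time.* Long steps require the primal matrix to have a bounded diagonal. If an entry is too large we double the corresponding weight, which is a rank-one change. Each weight doubles only logarithmically often.

3. *For MAXCUT, the $\ell_1$ distance is controlled by the square root of the gap.* Restarting then turns the rate $1/k$ into $1/k^2$.

### 3.2 The barrier and its properties

Fix an integer $p\ge4$ and put $\mu=1/n$. The *domain* consists of the pairs $(M,w)\in\mathcal S^n\times\Re^n$ with $w\ge\mu e$ and $M+2W\succ0$. On it, define
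$$P=(M+2W)^{-1},\qquad Q=W^{1/2}PW^{1/2},$$
$$\phi(M,w)=\frac\mu p\,\mathrm{tr}\,Q^p,\qquad \psi(M,w)=\phi(M,w)-e^Tw,$$
$$X(M,w)=\mu P(WP)^p=\mu W^{-1/2}Q^{p+1}W^{-1/2}\succ0 .$$

A pair in the domain is *safe* if $M+\frac32W\succeq0$, or equivalently $\|Q\|\le2$. Increasing $w$ preserves both the domain and safety. For a safe pair,
$$X(M,w)_{ii}\le 2^{p+1}\mu/w_i .\tag{2}$$

Since $Q^{-1}=W^{-1/2}MW^{-1/2}+2I$ is affine in $M$, the function $\psi(\cdot,w)$ is convex. Its gradient is $-X(M,w)$.

**Lemma 3.1** *On the domain, $\psi(M,w)$ is nonincreasing in $w$. If $(M,w)$ is safe, doubling $w_i$ decreases $\psi$ by at least $w_iX(M,w)_{ii}/(5p)$.*

**Proof.** Put $c_j=(Q^j)_{ii}$, so that $(P(WP)^{j-1})_{ii}=c_j/w_i$ and $X_{ii}=\mu c_{p+1}/w_i$. The $c_j$ are the moments of a probability measure on $[0,\|Q\|]$. Therefore
$$c_p\le1+c_{p+1},\qquad c_jc_l\le c_{j+l},\qquad c_{p+2}\le\|Q\|c_{p+1}.$$

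We have $\partial P/\partial w_i=-2Pe_ie_i^TP$. Differentiating $\phi=\frac\mu p\mathrm{tr}(WP)^p$ and using $w_i\ge\mu$ gives
$$\frac{\partial\psi}{\partial w_i}=\frac{\mu}{w_i}(c_p-2c_{p+1})-1\le-X_{ii}.\tag{3}$$
This proves the first assertion.

Next differentiate $X_{ii}=\mu(P(WP)^p)_{ii}$. Each factor $W$ contributes a nonnegative term, and the $j$-th factor $P$ contributes $-2\mu c_jc_{p+2-j}/w_i^2$. At a safe pair it follows that
$$\frac{\partial X_{ii}}{\partial w_i}\ge-\frac{2(p+1)\mu c_{p+2}}{w_i^2}\ge-\frac{4(p+1)}{w_i}X_{ii}.$$
Multiplying $w_i$ by $\tau\ge1$ thus multiplies $X_{ii}$ by at least $\tau^{-4p-4}$. By (3), doubling $w_i$ decreases $\psi$ by at least
$$w_iX_{ii}\int_1^2\tau^{-4p-4}\,d\tau=w_iX_{ii}\,\frac{1-2^{-4p-3}}{4p+3}\ge\frac{w_iX_{ii}}{5p}.\qquad∎$$

**Lemma 3.2** *Let $(M,w)$ be safe, let $X=X(M,w)$, and let $\pm\Delta\preceq W/(8p)$. Then $(M+\Delta,w)$ is in the domain, and*
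$$\psi(M+\Delta,w)\le\psi(M,w)-X\bullet\Delta+2p\,X\bullet(\Delta W^{-1}\Delta).$$

**Proof.** Let $B=Q^{-1}\succeq I/2$ and $E=W^{-1/2}\Delta W^{-1/2}$, so that $\|E\|\le1/(8p)$ and $B+E\succ0$. Let $a_j$ and $\xi_l$ be the eigenvalues of $B$ and $E$. Let $\pi_{jl}$ be the squared inner product of the corresponding orthonormal eigenvectors.

The Golden–Thompson inequality [4, Section IX.3] states that $\mathrm{tr}\,e^{H+H'}\le\mathrm{tr}(e^He^{H'})$ for symmetric $H,H'$. Hence
$$\mathrm{tr}(B+E)^{-p}=\int_0^\infty\frac{\tau^{p-1}}{(p-1)!}\,\mathrm{tr}\,e^{-\tau(B+E)}\,d\tau\le\sum_{j,l}\pi_{jl}(a_j+\xi_l)^{-p}.$$

For $a\ge1/2$ and $|\xi|\le1/(8p)$ we have
$$(a-|\xi|)^{-p-2}\le(1-1/(4p))^{-p-2}a^{-p-2}\le3a^{-p-1}.$$
Taylor's theorem therefore gives
$$(a+\xi)^{-p}\le a^{-p}-p\xi a^{-p-1}+2p^2\xi^2a^{-p-1}.$$
Summing with the coefficients $\pi_{jl}$ yields
$$\mathrm{tr}(B+E)^{-p}\le\mathrm{tr}\,Q^p-p\,Q^{p+1}\bullet E+2p^2\,Q^{p+1}\bullet E^2 .$$
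Multiply by $\mu/p$ to finish. ∎

## 4 The Algorithm and Its Convergence

### 4.1 Preliminaries

Dividing $C$ and $z^0$ by $R$, we may assume $R=1$. We treat the diagonal constraints as inequalities by setting
$$A_{m+i}=e_ie_i^T,\quad b_{m+i}=1,\qquad A_{m+n+i}=-e_ie_i^T,\quad b_{m+n+i}=-1 .$$
There are now $N=m+2n$ constraints. For $u\in\Re^N_+$ and $X\in\mathcal S^n$, put
$$S(u)=S_0+\sum_ku_kA_k,\qquad \Lambda(u,X)=b^Tu-S(u)\bullet X .$$
If $S(u)+\mathrm{Diag}(d)\succeq0$, then $(u,d)$ defines a feasible point of $(D)$, with $y_k=u_k$ and $z_i=z^0_i+u_{m+i}-u_{m+n+i}+d_i$. Its value is $e^Tz^0+b^Tu+e^Td$.

Let $\rho^k=\rho(A_k)$ and $D_k=\mathrm{Diag}(\rho^k)$. The *load* of $v\in\Re^N_+$ is $\ell(v)=\sum_kv_k\rho^k$. Note that $e^T\ell(v)=\|v\|_1$. We use the divergence
$$\mathrm{KL}(u,v)=\sum_k\big(u_k\ln(u_k/v_k)-u_k+v_k\big)\ge0 .$$

Let $p$ be the least positive integer such that
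$$(4/3)^p\ge7000\,Np^5 .\tag{4}$$
Then $p=O(\log N)$, $p\ge30$ and $p\ge3\ln(7000N)$. Set $K=80p$ and $\gamma=1/(1600p^3)$.

### 4.2 Statement of the algorithm

Start with $\Sigma=0$, $U=0$, $v=e/(4nN)$ and $w=\mu e$. Iteration $t=1,2,\dots$ has three steps.

**(1) Control the load.** Let $\mathcal I=\{i:\ell_i(v)>w_i/4\}$. Multiply each $v_k$ by $\exp(-\sum_{i\in\mathcal I}\rho^k_i)$, and double $w_i$ for each $i\in\mathcal I$.

**(2) Compute a gradient with bounded diagonal.** Put $G=\Sigma+S(v)$. For $s=p,p-1,\dots,0$, perform *stage $s$*:

- while $X(G,w)_{ii}>2^sK$ for some $i$, double that $w_i$;
- then record $X^{(s)}=X(G,w)$.

Set $\bar X_t=\sum_{s=0}^p\lambda_sX^{(s)}$, where $\lambda_s=2^{-s}$ for $s\ge1$ and $\lambda_0=2^{-p}$.

**(3) Move.** Put $g_k=b_k-A_k\bullet\bar X_t$ and $v_k^+=v_ke^{-\gamma g_k}$. Replace $(\Sigma,U,v)$ by $(\Sigma+S(v^+),\,U+v^+,\,v^+)$.

At the end of iteration $t$ we have $\Sigma=tS(U/t)$. We then put
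$$f_t=(b^TU+2e^Tw)/t,\qquad X_t=(\bar X_1+\dots+\bar X_t)/t .$$
If $\Sigma+2W\succ0$, then $(U/t,\,2w/t)$ defines a feasible point of $(D)$ with value $e^Tz^0+f_t$.

The coefficients $\lambda_s$ sum to one. The reason for averaging is that the doublings decrease the barrier at the trial point $G$, not at $\Sigma$. A gradient recorded *before* a doubling lets us collect this decrease. It may have a large diagonal, but then the decrease is proportionally large, so a small coefficient suffices.

### 4.3 Convergence results

The following estimate is proved in Section 4.4.

**Proposition 4.1** *Let $S_0\succeq0$, and let $u^*\ge0$ satisfy $\|u^*\|_1\le1$ and $S(u^*)\succeq0$. Let $t\ge1$, and suppose that $f_j\ge b^Tu^*$ for $1\le j<t$. Then the first $t$ iterations are well defined, and no weight is doubled more than $p$ times in them. At the end of iteration $t$ we have $\Sigma+2W\succ0$ and*
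$$f_t\le\Lambda(u,X_t)+7000p^4/t\qquad\text{for all }u\ge0\text{ with }\|u\|_1\le2 .\tag{5}$$

We now derive the three theorems. Their operation counts use Proposition 5.1 below.

**Proof of Theorem 2.2.** Let $u^*$ consist of $y^*$ and the positive and negative parts of $z^*-z^0$. Then $\|u^*\|_1\le1$, $S(u^*)=S^*$ and $b^Tu^*=\nu^*-e^Tz^0$.

By induction, every $e^Tz^0+f_j$ is the value of a feasible point of $(D)$. So $f_j\ge b^Tu^*$, and Proposition 4.1 applies for all $t$. Take $T=\lceil7000p^4/\eta\rceil$ and $X=X_T$. Then
$$b^Tu^*\le f_T\le b^Tu-S(u)\bullet X+\eta\qquad(u\ge0,\ \|u\|_1\le2).$$

The choice $u=u^*$ gives (a) and $S^*\bullet X\le\eta$. The choice $u=0$ gives the rest of (c). The choice $u=u^*+e_k$ gives
$$A_k\bullet X-b_k\le\eta-S^*\bullet X\le\eta\qquad(k\le N),$$
which is (b). Undo the scaling by $R$. ∎

**Proof of Theorem 2.3.** Take $z^0=0$ and $u^*=0$, and run the algorithm for at most $T$ iterations, with $T$ as above. If some $f_t$ is negative, stop at the first such $t$; Proposition 4.1 supplies the certificate. Otherwise (5) with $u=e_k$ gives $0\le b_k-A_k\bullet X_T+\eta$ for all $k\le N$. ∎

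For Theorem 2.1 we need an error bound. When $m=0$, both problems are strictly feasible, so both have optimal solutions.

**Lemma 4.2** *Let $m=0$ and $C\succeq0$. If $z$ is feasible and $z^*$ is optimal for $(D)$, then*
$$\|z-z^*\|_1^2\le(e^Tz)(e^Tz-\nu^*).$$

**Proof.** Let $VV^T$ be optimal for $(P)$, so that the rows of $V$ are unit vectors. Let $S=Z-C$. Complementarity gives $(Z^*-C)V=0$, hence $SV=(Z-Z^*)V$.

Obtain $\tilde V$ from $V$ by negating the rows with $z_i<z_i^*$. Since $S\succeq0$, the Cauchy–Schwarz inequality gives
$$\|z-z^*\|_1^2=\big(\mathrm{tr}\,\tilde V^TSV\big)^2\le(S\bullet\tilde V\tilde V^T)(S\bullet VV^T).$$
The first factor is at most $e^Tz$ because $C\succeq0$. The second equals $e^Tz-\nu^*$. ∎

**Proof of Theorem 2.1.**

*Reduction to $C\succeq0$.* Changing the diagonal of $C$ only translates the problem. So assume that $C\ne0$ has zero diagonal. Then $\nu^*\ge0$ and $-\nu_*\ge2\max_{i,j}|C_{ij}|$.

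The dual problem for $-C$ is $\min\{e^Td:\mathrm{Diag}(d)+C\succeq0\}$. Its value is $|\nu_*|$, and its feasible points are nonnegative. Start from $d=\rho(C)$, for which $e^Td\le n^2|\nu_*|$. Theorem 2.2 with $R=2e^Td$ and $\eta=1/8$ returns a feasible $d'$ with $e^Td'\le|\nu_*|+e^Td/4$. If $e^Td'\le e^Td/2$, replace $d$ by $d'$ and repeat. Otherwise $e^Td\le4|\nu_*|$, and we stop. This takes $O(\log(n+1))$ calls.

Now replace $C$ by $C+\mathrm{Diag}(d)\succeq0$. The new optimal value $\nu$ satisfies $0<\nu\le4(\nu^*-\nu_*)$.

*Restarts.* Put $\delta=\epsilon/16$. We maintain a feasible $z$ and a number $\beta$ with $e^Tz-\nu\le\beta\le e^Tz$. Initially $z=\rho(C)$ and $\beta=e^Tz\le n\,\mathrm{tr}\,C\le n\nu$. While $\beta>\delta e^Tz$, call Theorem 2.2 with
$$z^0=z,\qquad R=\sqrt{\beta\,e^Tz},\qquad\eta=\tfrac12\sqrt{\beta/e^Tz}.\tag{6}$$
Lemma 4.2 shows that $R$ is valid. The output has gap at most $\eta R=\beta/2$. Take it as the new $z$, and replace $\beta$ by $\min\{\beta/2,e^Tz\}$.

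Every call has $\eta\ge\sqrt\delta/2$ and $\beta>\delta\nu$. Hence there are $O(\log(2n/\epsilon))$ calls, each of $\tilde O(\epsilon^{-1/2})$ iterations. At termination $e^Tz-\nu\le\delta e^Tz$, and so $e^Tz\le\frac{16}{15}\nu$.

*The primal matrix.* Keep this $z$, and make one more call (6) with $\beta=\delta e^Tz$. It returns $X=VV^T$ with $S^*\bullet X\le\beta/2$ and $|X_{ii}-1|\le\eta=\sqrt\delta/2$.

Let $\hat V$ be $V$ with its rows normalized. Then $\hat X=\hat V\hat V^T$ is feasible and is computed on $\mathcal F$ by diagonal scaling. The rows of $\hat V-V$ have norm at most $\eta$, and $0\preceq S^*\preceq Z^*$. Therefore
$$\nu-C\bullet\hat X=S^*\bullet\hat X\le2\,S^*\bullet X+2\,Z^*\bullet(\hat V-V)(\hat V-V)^T\le\beta+2\eta^2\nu .$$
Altogether,
$$e^Tz-C\bullet\hat X\le2\beta+\delta\nu/2\le3\delta\nu\le\epsilon(\nu^*-\nu_*).\qquad∎$$

### 4.4 Proofs and technical results

For $u\ge0$, define the potential of a state $(\Sigma,U,v,w)$ by
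$$\mathcal E_u=\psi(\Sigma,w)+4e^Tw+b^TU+\gamma^{-1}\mathrm{KL}(u,v).$$
Call the state *regular* if
$$\Sigma+\tfrac54W\succeq0\qquad\text{and}\qquad\ell(v)\le w/2 .$$

**Lemma 4.3** *Applied to a regular state, Step (1) produces a regular state with $\ell(v)\le w/4$. It increases $\mathcal E_u$ by at most $\gamma^{-1}\sum_{i\in\mathcal I}\ell_i(u)$.*

**Proof.** The first assertion holds because $v$ does not increase and the weights in $\mathcal I$ double.

Put $r_k=\sum_{i\in\mathcal I}\rho_i^k\in[0,1]$, so that $1-e^{-r_k}\ge r_k/2$. In terms of the old $v$ and $w$, the change in $\mathrm{KL}(u,v)$ is
$$\sum_k\big(u_kr_k-v_k(1-e^{-r_k})\big)\le\sum_{i\in\mathcal I}\Big(\ell_i(u)-\frac{\ell_i(v)}2\Big)\le\sum_{i\in\mathcal I}\Big(\ell_i(u)-\frac{w_i}8\Big).$$
By Lemma 3.1, $\psi$ does not increase. The term $4e^Tw$ grows by $4\sum_{i\in\mathcal I}w_i$, which is absorbed because $\gamma^{-1}\ge32$. ∎

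**Lemma 4.4** *Suppose that the state is regular and $\ell(v)\le w/4$. Then Step (2) terminates and raises no weight to a value above $2^p\mu$. After Step (3), we have $\Sigma+2W\succ0$ and $\ell(v)\le w/2$. The two steps together increase $\mathcal E_u$ by at most $\Lambda(u,\bar X_t)$.*

**Proof.** Let $\Sigma,v,w$ denote the values before Step (2), and write $\bar X=\bar X_t$.

By (1), $S(v)\succeq-\mathrm{Diag}(\ell(v))\succeq-W/4$. So $(G,w)$ is safe, and it remains safe as the weights grow. By (2), a weight is doubled only when it is below $2^{p+1}\mu/K\le2^{p-1}\mu$. This proves the first assertion. It also follows from (2) that nothing is doubled in stage $p$.

Let $w^{(s)}$ be the weights at the end of stage $s$. Thus $w^{(p)}=w$, and the final weights are $w^+=w^{(0)}$.

*The decrease from doubling.* Put $\sigma_s=\psi(G,w^{(s)})-\psi(G,w^+)\ge0$. For $s\ge1$, apply Lemma 3.1 to the doublings of stage $s-1$. This gives
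$$\sigma_s\ge\frac{2^{s-1}K}{5p}\,e^T(w^{(s-1)}-w^{(s)})=8\cdot2^s\,e^T(w^{(s-1)}-w^{(s)}).$$
Consequently
$$\tfrac12\sum_s\lambda_s\sigma_s\ge4e^T(w^+-w).\tag{7}$$

*The size of the move.* Since $X^{(s)}_{ii}\le2^sK$, we have $\bar X_{ii}\le(p+1)K\le100p^2$. By (1),
$$|A_k\bullet\bar X|\le D_k\bullet\bar X\le100p^2,$$
and so $|\gamma g_k|\le1/(8p)$. Put $h=v^+-v$ and $\Delta=\sum_kh_kA_k$. Then $|h_k|\le v_k/(4p)$, which implies
$$\ell(v^+)\le w/2,\qquad\pm2\Delta\preceq W/(8p).\tag{8}$$
In particular, $\Sigma^+=G+\Delta$ satisfies $\Sigma^++2W^+\succ0$.

Again by (1), each matrix
$$\begin{bmatrix}v_kD_k&h_kA_k\\ h_kA_k&(h_k^2/v_k)D_k\end{bmatrix}$$
is positive semidefinite. Sum these, use $\sum_kv_kD_k\preceq W/4$, and take a Schur complement. The result is
$$4\Delta W^{-1}\Delta\preceq\sum_k(h_k^2/v_k)D_k .$$
Since $v^+\le2v$, Taylor's theorem gives $\mathrm{KL}(v^+,v)\ge\sum_kh_k^2/(4v_k)$. Hence
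$$4p\,\bar X\bullet(\Delta W^{-1}\Delta)\le100p^3\sum_k\frac{h_k^2}{v_k}\le\gamma^{-1}\mathrm{KL}(v^+,v).\tag{9}$$

*The change in the barrier.* Fix $s$. Convexity in the first argument, followed by monotonicity in the second, gives
$$\psi(G,w^{(s)})\le\psi(\Sigma,w^{(s)})-X^{(s)}\bullet S(v)\le\psi(\Sigma,w)-X^{(s)}\bullet S(v).\tag{10}$$
By monotonicity, (8), Lemma 3.2 and $w^{(s)}\ge w$,
$$\psi(G+2\Delta,w^+)\le\psi(G+2\Delta,w^{(s)})\le\psi(G,w^{(s)})-2X^{(s)}\bullet\Delta+8p\,X^{(s)}\bullet(\Delta W^{-1}\Delta).$$
Also $\psi(G,w^+)=\psi(G,w^{(s)})-\sigma_s$.

The matrix $\Sigma^+$ is the midpoint of $G$ and $G+2\Delta$. Average the last two relations, and use convexity, (10) and $S(v)+\Delta=S(v^+)$. We obtain
$$\psi(\Sigma^+,w^+)\le\psi(\Sigma,w)-X^{(s)}\bullet S(v^+)+4p\,X^{(s)}\bullet(\Delta W^{-1}\Delta)-\tfrac12\sigma_s .$$
Multiply by $\lambda_s$, sum over $s$, and apply (7) and (9):
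$$\psi(\Sigma^+,w^+)+4e^Tw^+\le\psi(\Sigma,w)+4e^Tw-\bar X\bullet S(v^+)+\gamma^{-1}\mathrm{KL}(v^+,v).\tag{11}$$

*The other terms.* The definitions of $g$ and $v^+$ give the identities
$$b^Tv^+-\bar X\bullet S(v^+)=\Lambda(u,\bar X)+g^T(v^+-u),$$
$$\gamma\,g^T(v^+-u)=\mathrm{KL}(u,v)-\mathrm{KL}(u,v^+)-\mathrm{KL}(v^+,v).$$
Add $b^T(U+v^+)+\gamma^{-1}\mathrm{KL}(u,v^+)$ to both sides of (11) and substitute these identities. The result is $\mathcal E_u^+\le\mathcal E_u+\Lambda(u,\bar X)$. ∎

**Proof of Proposition 4.1.** Let $u\ge0$ and $\|u\|_1\le2$. The initial state is regular. It has $\phi\le1$, $e^Tw=1$ and $\mathrm{KL}(u,v)\le2\ln(8nN)+1\le2p$. So initially $\mathcal E_u\le4+2p/\gamma$.

Suppose that all iterations so far began in regular states, that $j$ of them are complete, and that no weight has been doubled more than $p+1$ times. The increases in Lemma 4.3 then total at most
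$$\gamma^{-1}(p+1)e^T\ell(u)\le2(p+1)/\gamma .$$
Moreover, $4+(4p+2)/\gamma\le7000p^4$. Since $\psi+4e^Tw=\phi+3e^Tw$, Lemmas 4.3 and 4.4 give
$$\phi(\Sigma,w)+e^Tw+(b^TU+2e^Tw)\le7000p^4+\sum_{l\le j}\Lambda(u,\bar X_l).\tag{12}$$
This holds both at the end of iteration $j$ and after the next Step (1).

Now let $j<t$. By hypothesis, $b^TU+2e^Tw\ge j\,b^Tu^*$ at the end of iteration $j$; for $j=0$ this is trivial. The inequality persists after the next Step (1). Also $\Lambda(u^*,\bar X_l)\le b^Tu^*$. Thus (12) with $u=u^*$ yields, at both moments,
$$\phi(\Sigma,w)+e^Tw\le7000p^4 .\tag{13}$$

We show by induction that each of the first $t$ iterations begins in a regular state and ends with $w\le2^p\mu e$. Suppose that iteration $j+1\le t$ begins in a regular state with $w\le2^p\mu e$.

After Step (1), no weight has been doubled more than $p+1$ times, so (13) applies. By (4) it gives $e^Tw<2^p\mu$. By Lemma 4.4, we still have $w\le2^p\mu e$ at the end of the iteration, together with $\Sigma+2W\succ0$ and $\ell(v)\le w/2$.

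If $j+1<t$, then (13) also holds at the end of this iteration. Using (4), we obtain
$$\|Q\|^p\le p\,\phi/\mu\le7000\,np^5\le(4/3)^p .$$
Hence $\Sigma+2W\succeq\frac34W$, and the next iteration begins in a regular state. This completes the induction.

Finally, divide (12) with $j=t$ by $t$. Since $\Lambda$ is affine in its second argument, we obtain (5). ∎

## 5 Complexity of the Iterations

### 5.1 The sparse case

**Proposition 5.1** *A run of $T$ iterations in which each weight is doubled at most $p$ times takes*
$$O\big(T(p^2\chi+\mathrm{nz}(A))+p^3n\,\mathrm{nz}(L)\big)$$
*flops and $O(p\,\mathrm{nz}(L)+\mathrm{nz}(A))$ space.*

**Proof.** The algorithm needs the matrices $X(G,w)$ only on $\mathcal F$. We compute in the commutative ring $\Re[\tau]/(\tau^{p+1})$, in which an arithmetic operation costs $O(p^2)$ flops. With $P=(G+2W)^{-1}$,
$$Y\equiv\big(G+(2-\tau)W\big)^{-1}=\sum_{j=0}^p\tau^jP(WP)^j .$$
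So $X(G,w)$ is $\mu$ times the coefficient of $\tau^p$ in $Y$.

At the beginning of Step (2), factor $G+(2-\tau)W=L\,\mathrm{Diag}(d)L^T$, with $L$ unit lower triangular of pattern $\mathcal F$. The pivots are invertible because their constant terms are the pivots of $G+2W\succ0$.

The matrix $YL$ is upper triangular with diagonal entries $1/d_j$. Therefore
$$Y_{ij}=\frac{\delta_{ij}}{d_j}-\sum_{k>j}Y_{ik}L_{kj}\qquad(i\ge j),$$
where $\delta_{ij}$ is the Kronecker symbol. This is the selected inversion recursion [10], and its off-diagonal part is the gradient recursion (20) of [5]. The row indices of a column of $\mathcal F$ form a clique of the filled graph. Working from right to left and from bottom to top thus gives $Y$ on $\mathcal F$ without using any other entry. The factorization and the recursion take $O(\chi)$ ring operations.

Doubling $w_i$ adds $\alpha e_ie_i^T$ to the factored matrix, where $\alpha=(2-\tau)w_i$. Two triangular solves give $q=Ye_i$. The new inverse is
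$$Y-\frac{\alpha}{1+\alpha Y_{ii}}\,qq^T,$$
and we form it on $\mathcal F$ only. The denominator has a positive constant term.

The factors are updated by the recurrences of [11]. Start with $x=e_i$. For $j=1,\dots,n$, put $\bar d_j=d_j+\alpha x_j^2$, then set
$$x_r\leftarrow x_r-x_jL_{rj},\qquad\bar L_{rj}=L_{rj}+\alpha x_jx_r/\bar d_j\qquad(r>j),$$
and finally set $\alpha\leftarrow\alpha d_j/\bar d_j$. The only divisors are the new pivots. The modified matrix has the same pattern as before, so both $L_{rj}$ and $\bar L_{rj}$ vanish outside $\mathcal F$, and those positions can be skipped.

A doubling, including the search for the next large diagonal entry, therefore costs $O(\mathrm{nz}(L))$ ring operations. There are at most $np$ doublings. The remaining work is $O(p\,\mathrm{nz}(L)+\mathrm{nz}(A))$ per iteration, and the averages are accumulated in place. ∎

Table 1 applies Theorem 2.1 to graphs with weights $\pm1$ and a constant additive error, so that $\epsilon=\Theta(1/n)$. Nested dissection [19] gives $\mathrm{nz}(L)=O(n\log n)$ and $\chi=O(n^{3/2})$ for planar graphs. It gives $\mathrm{nz}(L)=O(n^{4/3})$ and $\chi=O(n^2)$ for three-dimensional grids.

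Table 1: Flops for a Constant Additive Error (Conventional Arithmetic, Logarithms Omitted)

| Method | Planar graph | Three-dimensional grid |
|---|---|---|
| Interior-point | $n^{7/2}$ | $n^{7/2}$ |
| Cutting-plane | $n^3$ | $n^3$ |
| Rate $1/k$, charged one sparse factorization per iteration | $n^{5/2}$ | $n^3$ |
| Theorem 2.1 | $n^2$ | $n^{5/2}$ |

The storage needed by Theorem 2.1 is $\tilde O(n)$ in the first column and $\tilde O(n^{4/3})$ in the second.

### 5.2 The dense case

With conventional arithmetic, Theorem 2.1 costs $\tilde O(n^3\epsilon^{-1/2})$ flops for dense $C$. Fast matrix multiplication can be used by delaying the updates.

**Proposition 5.2** *If matrices of order $n$ can be multiplied in $O(n^\omega)$ flops, where $2<\omega\le3$, then the output of Theorem 2.1 can be computed in $\tilde O(n^\omega\epsilon^{-1/2}+n^{(\omega+3)/2})$ flops.*

**Proof.** All of $Y$ can be computed with one inversion and $p$ matrix products. Do this at the beginning of Step (2), whenever some $X^{(s)}$ is recorded, and after every $r$ doublings.

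In between, store $Y$ as the last computed matrix minus at most $r$ rank-one terms, and keep its diagonal explicitly. A column of $Y$, and hence a doubling, then costs $\tilde O(nr)$ flops. The $\tilde O(n)$ doublings cost $\tilde O(n(nr+n^\omega/r))$ flops in all. Take $r=\lceil n^{(\omega-1)/2}\rceil$. ∎

For $n^{-1}\ll\epsilon\ll n^{-(3-\omega)/2}$, this is below both the interior-point bound $n^{\omega+1/2}$ and the first-order bound $n^\omega/\epsilon$.

## 6 Final Remarks

The method keeps three features of the approach in [5]: dual feasibility by a diagonal correction, gradients by a backward recursion on the Cholesky pattern, and storage of the order of that pattern up to logarithms. It works in the original dual variables, and we make no claim about gradient methods in the orthant coordinates of [5].

The results are worst-case statements in exact arithmetic. The constants and the powers of $p$ are large, and we have not studied rounding errors or practical performance. Randomized methods remain preferable when $\epsilon$ is moderate and $L$ is dense, and interior-point methods when $\epsilon$ is very small.

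Three questions remain open here. The rank-one updates are sequential, and we do not know whether they can be removed while keeping the exponent $1/2$. We have proved no matching lower bound. Finally, the accelerated rate is proved only for $m=0$, since Lemma 4.2 uses the absence of other constraints; it would be useful to know which families of cutting planes admit a similar error bound.
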